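# At how many poverty lines can the empirical poverty index be improved? A sharp bound for cumulative risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciss, Deme and Dhaker announced that a kernel estimator of the Foster–Greer–Thorbecke index $P(z,\alpha)$ gains a constant factor over the empirical estimator at every poverty line $z$. We determine at how many lines such a gain is possible, when risk is the mean square error cumulated over sample sizes.

Consider any plug-in estimator built on a nonnegative estimate of the income distribution, with mean square error at most $n^{-1+o(1)}$ uniformly in the line. Let $z$ range over a compact interval strictly inside the range of incomes. For almost every density in an infinite-dimensional family of perturbations of a given bounded density, the lines where the risk ratio is at most $e<1$ form a set of Hausdorff dimension at most $1-(\alpha+1)(1-e)$. There is no such line if $e<\alpha/(\alpha+1)$.

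A single estimator attains this bound for all $e\ge\alpha/(\alpha+1)$, at every bounded density that is bounded away from zero on a slightly larger interval. If the estimated density may go down to $-n^{\nu}$, both results hold with $\alpha+1$ replaced by $(\alpha+1)/(1+2\nu)$ in the dimension formula.

**Key words and expressions:** poverty line, poverty aversion, superefficiency, cumulative risk, Hausdorff dimension.

## 1. Introduction and definition of the estimator

Incomes $X_1,\dots,X_n$ are drawn independently from a distribution function $F$ on $[0,\infty)$ with density $f$. For a poverty line $z>0$ and an aversion $\alpha\ge0$, the index of Foster, Greer and Thorbecke [9] and its empirical estimator are
$$P(z,\alpha)=\int\Big(1-\frac xz\Big)_+^\alpha f(x)\,dx,\qquad \widehat P_n(z,\alpha)=\frac1n\sum_{j=1}^n\Big(1-\frac{X_j}z\Big)_+^\alpha,$$
where $t_+^0=\mathbf 1\{t\ge0\}$. The mean square error of $\widehat P_n$ is $V(z)/n$, with $V(z)=P(z,2\alpha)-P(z,\alpha)^2$.

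Dia [7] replaced the empirical distribution by a Riemann sum of a kernel density estimator. Ciss, Deme and Dhaker [5] added a bias correction and obtained
$$P_{n,b}(z,\alpha)=\frac1n\sum_{j=1}^n\sum_{i=0}^{[z/h]}\Big(1-\frac{ih}z\Big)^\alpha\Big[K-\frac{h^2}2\Big(\int t^2K(t)\,dt\Big)K''\Big]\Big(\frac{ih-X_j}h\Big).$$
Their Theorems 3 and 4 and Remark 2 assign to it the asymptotic variance ratio
$$e(z,\alpha)=\frac{\big(\int K^2\big)P(z,2\alpha)-P(z,\alpha)^2}{V(z)},\tag{1.1}$$
which is below $0.283$ for the Gaussian kernel. Formula (1.1) cannot hold in general: for $\alpha=0$ it is negative when $\int K^2<F(z)<1$. It does raise a question. Can some other estimate of the income distribution deliver such a gain, if not at all lines, then at some?

For distribution functions, smoothing usually improves only the second-order term of the risk [10], although first-order gains occur for band-limited densities [4]. A first-order gain is a case of superefficiency. Le Cam [11] and Bahadur [1] showed that, in a regular parametric model, superefficiency is confined to a null set of parameters. Barron and Hengartner [2] derived such a theorem from Rissanen's bound on cumulative risk [14], and theirs is the work closest to ours. Vovk [15] proved countability under a tail-probability criterion, and Wu and Verdú [16] related Bayes risk to the dimension of the prior. Brown, Low and Zhao [3] showed that in curve estimation every parameter can be superefficient.

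These results count parameters for a fixed target. Combined with Fubini's theorem, Le Cam's theorem says only that the improved lines typically form a null set. That set depends on $f$, and it might be large and carry arbitrarily large gains. We find its largest possible dimension at each level of gain. To our knowledge, neither this dimension nor the floor $\alpha/(\alpha+1)$ has been found before.

Fix $\alpha\ge0$, $0<a<b<M$ and $J=[a,b]$. An *estimator* is a sequence of finite signed measures $\mu_n$ on $[0,\infty)$, depending measurably on $X_1,\dots,X_n$. Its index and risk are
$$T_n(z)=\int\Big(1-\frac xz\Big)_+^\alpha d\mu_n(x),\qquad R_n(f,z)=\mathbb E_f\big(T_n(z)-P(z,\alpha)\big)^2 .$$
We compare it with $\widehat P_n$ through the ratio of cumulative risks
$$e_N(f,z)=\frac{\sum_{n\le N}R_n(f,z)}{\sum_{n\le N}V(z)/n},$$
whose lower and upper limits are denoted by $\underline e(f,z)$ and $\overline e(f,z)$. The ordinary ratio is $e^*(f,z)=\limsup_n nR_n(f,z)/V(z)$. Since $\underline e\le\overline e\le e^*$, every lower bound for $\underline e$ also holds for $e^*$.

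We use two hypotheses on the estimator, the first with a parameter $\nu\ge0$.

$(\mathbf H_1)$ For every $n$ and every sample, the measure $\mu_n+n^\nu dx$ is nonnegative on $[0,M]$.

$(\mathbf H_2)$ At the density $f$, $\ \sup_n\sup_{0<z\le M}n^{1-\varepsilon}R_n(f,z)<\infty$ for every $\varepsilon>0$.

Nonnegative estimates satisfy $\mathbf H_1$ with $\nu=0$. Positive values of $\nu$ allow strongly negative corrections. Throughout,
$$\kappa=\frac{\alpha+1}{1+2\nu}.$$

The estimator that attains our bound is a histogram plus a correction. It reads successive groups of binary digits of $z$ as guesses for digits of the index at a nearby line. Like Hodges' estimator (see [11]), it accepts a guess when the data agree with it. Its formula is given in Section 4.1.

## 2. Main results

The conditions on the density involve no smoothness.

$\mathbf C_1$: $f$ is bounded, $F(a)>0$ and $F(b)<1$.

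$\mathbf C_2$: $f$ is bounded, and bounded away from zero on a neighbourhood of $[a,M]$.

Condition $\mathbf C_2$ implies $\mathbf C_1$, which implies $V>0$ on $J$.

### 2.1. The lower bound

No lower bound can hold at every density, since the constant estimator $\mu_n=f\,dx$ has zero risk at $f$. We therefore fix any density $f_0$ satisfying $\mathbf C_1$ and any numbers $\gamma_k>0$ with $\sum_k\gamma_k\le1/2$, and put
$$f_u=f_0\Big(1+\sum_{k\ge1}\gamma_ku_k\cos(\pi kF_0)\Big),\qquad u\in\Omega=[-1,1]^{\mathbb N}.$$
Each $f_u$ is a density between $f_0/2$ and $3f_0/2$. "Almost every $u$" refers to the uniform product measure $\Pi$ on $\Omega$. The $\gamma_k$ may be arbitrarily small and may decrease arbitrarily fast.

**Theorem 1.** *Let the estimator satisfy $\mathbf H_1$ and let $f_0$ satisfy $\mathbf C_1$. For almost every $u$, the following holds for $f=f_u$, provided that $\alpha=0$ or that $\mathbf H_2$ holds at $f$. For every $e\in[0,1)$, the set*
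$$E(f,e)=\{z\in J:\ \underline e(f,z)\le e\}$$
*is empty if $\kappa(1-e)>1$, and otherwise*
$$\dim_HE(f,e)\le1-\kappa(1-e).$$

The proof rests on two lemmas. The first is a finite-sample form of the argument of Rissanen [14] and of Barron and Hengartner [2].

**Lemma 1.** *Let $f_\theta=f_*+\theta\chi$, for $\theta$ in a compact interval $\Theta$, be densities with uniformly bounded ratios and with $\int\chi^2/f_\theta\le I$. Let $q$ be bounded, with $\int q\chi=1$. For any statistics $\hat\theta_n(X_1,\dots,X_n)$, any $N\ge1$ and any $s\ge0$,*
$$\operatorname{Leb}\Big\{\theta\in\Theta:\sum_{n\le N}\mathbb E_\theta(\hat\theta_n-\theta)^2\le s\Big\}\le\frac{5\|q\|_\infty}{\sqrt N}\exp\Big(\frac{I(s+|\Theta|^2)}2\Big).$$

The second is a one-sided inequality in the spirit of M. Riesz's convexity theorem for fractional integrals [13]. It says that an error of size $\delta$ cannot change appreciably over distances much shorter than $(\delta/B)^{1/(\alpha+1)}$. We write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

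**Lemma 2.** *Let $\alpha>0$ and $\omega=\min(\alpha,1)$. Let $\rho$ be a random finite signed measure on $[0,M]$ such that $\rho+B\,dx\ge0$ for a constant $B\ge0$. Put $D(z)=\int(z-x)_+^\alpha\,d\rho(x)$, and suppose that $\|D(z)\|_2\le\delta$ for $z\le M$. If $0<r\le M-b$, $z,z'\in J$ and $|z-z'|\le r$, then*
$$\|D(z)-D(z')\|_2\le C_\alpha\,(\delta+Br^{\alpha+1})\Big(\frac{|z-z'|}r\Big)^\omega .$$

Taking $\nu=0$ in Theorem 1 gives a bound valid at all lines at once.

**Corollary 1.** *Let the $\mu_n$ be nonnegative and let $f_0$ satisfy $\mathbf C_1$. For almost every $u$, if $\mathbf H_2$ holds at $f_u$, then*
$$e^*(f_u,z)\ \ge\ \underline e(f_u,z)\ \ge\ \frac{\alpha}{\alpha+1}\qquad\text{for every }z\in J,$$
*and $\underline e(f_u,z)\ge1$ for Lebesgue-almost every $z\in J$.*

**Remark 1.** Hypothesis $\mathbf H_2$ cannot be dropped when $\alpha>0$. Let $\mu_n$ be a fixed point mass at $a$, of weight larger than $(1-a/b)^{-\alpha}$. Its curve crosses the true curve somewhere in $J$, and the risk there is zero.

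### 2.2. Attainment of the bound

**Theorem 2.** *For every $\alpha\ge0$ and $\nu\ge0$ there is an estimator satisfying $\mathbf H_1$, given by a probability density when $\nu=0$, such that for every $f$ satisfying $\mathbf C_2$:*

1. *$\sup_{0<z\le M}R_n(f,z)=O(n^{-1}\log\log n)$, and $\mathbf H_2$ holds;*
2. *$\overline e(f,z)\le1$ for every $z\in J$;*
3. *for every $e\in[0,1)$ with $\kappa(1-e)\le1$, the set $\{z\in J:e_N(f,z)\to e\}$ is nonempty and has Hausdorff dimension at least $1-\kappa(1-e)$.*

Thus, when $f_0$ satisfies $\mathbf C_2$, Theorem 1 is sharp for all $\alpha$, $\nu$ and $e$, including the endpoint $\kappa(1-e)=1$. The next result shows that large sets of improved lines also exist without averaging over $n$.

**Theorem 3.** *For every $\alpha\ge0$ there is an estimator, given by a probability density, such that every $f$ satisfying $\mathbf C_2$ has $\sup_{0<z\le M}R_n(f,z)=O(1/n)$ and*
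$$\dim_H\{z\in J:\ e^*(f,z)<1\}=1 .$$

Both constructions use the classical inversion of Abel's integral to turn a correction of the poverty curve into a correction of the density.

**Lemma 3.** *Let $c$ be infinitely differentiable, supported in $J$, with $\|c^{(i)}\|_\infty\le Ar^{-i}$ for $0\le i\le\lfloor\alpha\rfloor+2$. There is a function $w$, depending linearly on $c$ and vanishing on $[0,a]$, such that*
$$\int(z-x)_+^\alpha w(x)\,dx=c(z)\quad(z>0),\qquad\|w\|_\infty\le C_\alpha Ar^{-\alpha-1}.$$

**Remark 2.** The exact dimension at a given level $e$ is established for the cumulative ratio only. For $e^*$, Theorem 1 gives an upper bound which we do not claim to be attained. Also, the improved lines depend on the unknown $f$, so the constructions show what is possible and are not proposed for practical use.

## 3. Numerical values

A simulation at preassigned lines would not detect these null sets. The table instead evaluates Theorems 1 and 2, under their hypotheses, for the three indices simulated in [5]. The first four rows concern nonnegative estimates. The level $e_G=1/(2\sqrt\pi)\approx0.282$ is $\int K^2$ for the Gaussian kernel.

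| | Headcount, $\alpha=0$ | Gap, $\alpha=1$ | Severity, $\alpha=2$ |
|---|---|---|---|
| Least cumulative ratio at any line | $0$ | $1/2$ | $2/3$ |
| Largest dimension for $e=0.9$ | $0.9$ | $0.8$ | $0.7$ |
| Largest dimension for $e=0.6$ | $0.6$ | $0.2$ | no line |
| Largest dimension for $e=e_G$ | $0.282$ | no line | no line |
| Least $\nu$ giving a line with $e=e_G$ | $0$ | $0.218$ | $0.577$ |

With the Gaussian kernel, $P_{n,b}$ differs from a nonnegative plug-in estimator by $O(h^2)$, uniformly in the line and the sample. When $h=o(n^{-1/4})$, as in the simulations of [5], this difference affects neither $\underline e$ nor $\mathbf H_2$, so Theorem 1 applies with $\nu=0$.

For the gap and the severity, a mean square error ratio as small as (1.1) is therefore reached at no line of $J$, for almost every $f_u$ at which $\mathbf H_2$ holds. The same is true of every nonnegative plug-in estimator.

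## 4. Details of the proofs

It is convenient to remove the factor $z^{-\alpha}$. Put
$$g_z(x)=(z-x)_+^\alpha,\quad Q(z)=\int g_zf,\quad Q_n(z)=\int g_z\,d\mu_n,\quad\widehat Q_n(z)=\frac1n\sum_jg_z(X_j).$$
Let $D_n=Q_n-Q$ and $\sigma^2(z)=\operatorname{Var}g_z(X_1)$, so that $R_n/V=\|D_n\|_2^2/\sigma^2$. The map $z\mapsto g_z$ is continuous into $L^2(f\,dx)$, also for $\alpha=0$. Constants $C$ may change from line to line.

### 4.1. Construction of the estimators

**The common step.** Let $\tilde f_n$ be the histogram on $[0,M]$ with $\lceil n^{2/3}\rceil$ equal bins, each carrying its empirical mass. Let $c_n$ be a smooth, data-dependent function supported in $J$, and let $w_n$ correspond to it by Lemma 3. In both constructions we shall have the deterministic bounds
$$\|c_n\|_\infty\le C,\qquad\|w_n\|_\infty=o(n^\nu).\tag{4.1}$$

For $\nu=0$, accept the correction if $\tilde f_n+w_n$ is nonnegative on $[0,M]$ and has integral at most one there. For $\nu>0$, accept it if $\tilde f_n+w_n\ge-n^\nu$ on $[0,M]$. On $[0,M]$, give $\mu_n$ the density $\tilde f_n+w_n$ in case of acceptance and $\tilde f_n$ otherwise. Bring the total mass to one with a constant density on $(M,M+1)$. Then $\mathbf H_1$ holds, and $\mu_n$ is a probability distribution if $\nu=0$.

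Assume $\mathbf C_2$. For large $n$, each bin meeting $[a,M]$ has expected count at least a constant times $n^{1/3}$. Moreover $F(M)<1$. By Chernoff's inequality and (4.1), rejection has probability at most $Cn\exp(-n^{1/3}/C)$.

The function $z^{-\alpha}g_z$ is monotone with values in $[0,1]$. It therefore differs from its bin averages by at most one pointwise, and by at most one bin width in $L^1(dx)$. Hence the difference between the histogram index and $\widehat P_n$ has mean $O(n^{-2/3})$ and variance $O(n^{-5/3})$. Altogether,
$$\sup_{0<z\le M}z^{-\alpha}\big\|Q_n(z)-\widehat Q_n(z)-c_n(z)\big\|_2=O(n^{-2/3}).\tag{4.2}$$

Fix a smooth function $\beta$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to one on $[1/3,5/6]$.

**The correction for Theorem 2.** For $k\ge3$, divide $J$ into $2^{k^2}$ cells of level $k$, of length $L_k=(b-a)2^{-k^2}$. Write $\delta=n^{-1/2}$ and set
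$$p_k=2^{-\kappa(k+\kappa+1)^2},\qquad\mathcal N_k=\{n:\ p_{k+1}<\delta\le p_k\},\qquad\lambda=\lambda_k=\sqrt{\log k}.$$
Let $\psi$ be smooth, with $\psi(x)=x$ on $[-1,1]$, $\psi=0$ outside $(-2,2)$ and $|\psi|\le2$.

Suppose that $n\in\mathcal N_k$ and $4\lambda\delta<p_k$. On the level-$k$ cell with left endpoint $y$, write $z=y+tL_k$ and define
$$c_n(z)=-\beta(t)\,\lambda\delta\sum_{j\in\mathbb Z}\psi\Big(\frac{\widehat Q_n(y)-(3t+j)p_k}{\lambda\delta}\Big).\tag{4.3}$$
At most one term of the sum is nonzero. For all other $n$, put $c_n=0$.

We have $|c_n|\le2\lambda\delta$, and Lemma 3 applies with $A=C\lambda\delta$ and $r=\lambda\delta L_k/p_k$. Here
$$r\ge L_kp_{k+1}/p_k\ge C^{-1}2^{-k^2-2\kappa k},\qquad\delta^{1/\kappa}\le2^{-k^2-2(\kappa+1)k}.$$
Since $n^{-\nu}\delta=\delta^{(\alpha+1)/\kappa}$, it follows that
$$n^{-\nu}\|w_n\|_\infty\le C\lambda\,(\delta^{1/\kappa}/r)^{\alpha+1}\le C\lambda_k4^{-k}\to0 .$$
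This proves (4.1).

**The correction for Theorem 3.** Here $\nu=0$. Choose disjoint nondegenerate closed intervals $J_m\subset J$ for $m\ge100$. For $k\ge1$, divide $J_m$ into $m^k$ equal cells of length $L_{m,k}$, and set
$$p_{m,k}=L_{m,k}^{\alpha+1}/k,\qquad\Lambda_m=2m^{\alpha+1},\qquad\eta_m=1/(m\Lambda_m^2).$$
Note that $p_{m,k}/p_{m,k+1}\le\Lambda_m$. If $p_{m,k+1}<\delta\le p_{m,k}$, define on each level-$k$ cell of $J_m$, with $z=y+tL_{m,k}$,
$$c_n(z)=-\eta_mp_{m,k}\,\beta(t)\sin\Big(\frac{\widehat Q_n(y)}{p_{m,k}}-6\pi t\Big).\tag{4.4}$$
Put $c_n=0$ elsewhere.

For each $n$, only finitely many $J_m$ are corrected, and $|c_n|\le\delta$. By Lemma 3, the interval $J_m$ contributes at most $C\eta_m/k$ to $\|w_n\|_\infty$. For each $m$ the level $k$ tends to infinity with $n$, and $\sum_m\eta_m<\infty$. Dominated convergence gives (4.1).

### 4.2. Proofs of the main results

#### Proof of Lemma 1

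Projecting on $\Theta$, we may assume that $\hat\theta_n\in\Theta$. Choose any $\hat\theta_0\in\Theta$. The function $\theta\mapsto\mathrm{KL}(f_\theta\|f_{\theta'})$ and its derivative vanish at $\theta'$, and its second derivative is $\int\chi^2/f_\theta$. Hence $\mathrm{KL}(f_\theta\|f_{\theta'})\le I(\theta-\theta')^2/2$.

Let $B$ be the set in the statement, and suppose that it has positive measure. Draw $\theta$ uniformly from $B$, and let $\mathcal I$ be the mutual information between $\theta$ and $(X_1,\dots,X_N)$. We use two standard facts [6].

First, $\mathcal I$ is at most the average divergence of the conditional law of the sample from any fixed law. Taking the law with density $\prod_{n=0}^{N-1}f_{\hat\theta_n(x_1,\dots,x_n)}(x_{n+1})$, the chain rule gives
$$\mathcal I\le I(|\Theta|^2+s)/2 .$$

Second, the normal law has the largest entropy for a given second moment. The statistic $N^{-1}\sum_jq(X_j)-\int qf_*$ estimates $\theta$ with mean square error at most $\|q\|_\infty^2/N$. Therefore
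$$\mathcal I\ge\log\operatorname{Leb}(B)-\tfrac12\log\big(2\pi\exp(1)\|q\|_\infty^2/N\big).$$
The two bounds prove the lemma. ∎

#### Proof of Lemma 2

We first bound the local mass of $\rho$. Let $\ell=\lceil\alpha\rceil$ and $U(y)=\int(y-x)_+^\ell\,d\rho(x)$, and write $\nabla U(y)=U(y)-U(y-r)$. We claim that
$$\|\nabla U(y)\|_2\le C\delta r^{\ell-\alpha}\qquad(y\le M).\tag{4.5}$$
If $\alpha=\ell$, then $U=D$ and this is clear. Otherwise the Beta integral gives $U(y)=C\int(y-z)_+^{\ell-\alpha-1}D(z)\,dz$. Then (4.5) follows from Minkowski's inequality and
$$\int\big|s_+^{\ell-\alpha-1}-(s-r)_+^{\ell-\alpha-1}\big|\,ds=\frac{2r^{\ell-\alpha}}{\ell-\alpha}.$$

Let $S$ be the density of a sum of $\ell+1$ independent uniform variables on $[0,1]$. The B-spline formula gives
$$\nabla^{\ell+1}U(y)=\ell!\,r^\ell\int S\Big(\frac{y-x}r\Big)d\rho(x).$$
By (4.5), the last integral has norm at most $C\delta r^{-\alpha}$ for $y\le M$. The function $S$ is nonnegative and bounded away from zero on $[1/2,3/2]$, and $|\rho|\le\rho+2B\,dx$. Consequently, for every interval $A\subset(-\infty,b]$ of length $r$,
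$$\big\|\,|\rho|(A)\,\big\|_2\le Cr^{-\alpha}(\delta+Br^{\alpha+1}).\tag{4.6}$$

Now choose a smooth $K_0$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. Put
$$G(x)=x_+^\alpha-\int K_0(s)(x-s)_+^\alpha\,ds .$$
This function vanishes for $x\le0$ and is $\omega$-Hölder on bounded sets. Taylor's formula gives $|G'(x)|\le Cx^{-2}$ for $x\ge2$. Thus
$$|G(x+t)-G(x)|\le Ct^\omega(1+|x|)^{-2}\qquad(x\in\mathbb R,\ 0\le t\le1).\tag{4.7}$$

We have the identity
$$D(z)=\int\frac1rK_0\Big(\frac{z-y}r\Big)D(y)\,dy+r^\alpha\int G\Big(\frac{z-x}r\Big)d\rho(x).$$
Between $z$ and $z'$, the first term changes by at most $C\delta|z-z'|/r$ in norm. For the second, cut $(-\infty,\max(z,z')]$ into intervals of length $r$. Apply (4.6) and (4.7) on each, and sum by Minkowski's inequality. This gives the stated bound. ∎

#### Proof of Theorem 1

Fix rational numbers $e\in[0,1)$ and $\varepsilon\in(0,1)$, and put $d=1-\kappa(1-e)$. A subscript $u$ refers to $f_u$. Set
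$$W_N(u,z)=\sum_{n\le N}\mathbb E_uD_n(z)^2 .$$

*Step 1: a nearly least favourable direction.* For a finitely supported sequence $v$, let $\chi=f_0\sum_k\gamma_kv_k\cos(\pi kF_0)$, so that $f_{u+\theta v}=f_u+\theta\chi$. Put
$$I(u)=\int\chi^2/f_u,\qquad\dot Q(z)=\int g_z\chi .$$
Given $(u^0,z^0)\in\Omega\times J$, consider the function
$$\chi^0=(1+\varepsilon/4)\,\frac{g_{z^0}-Q_{u^0}(z^0)}{\sigma^2_{u^0}(z^0)}\,f_{u^0}.$$
Used in place of $\chi$, it gives $\dot Q(z^0)>1$ and $I(u^0)\sigma^2_{u^0}(z^0)<1+\varepsilon$. The functions $\cos(\pi kF_0)$ span a dense subspace of the centred functions in $L^2(f_0\,dx)$, and $\chi^0/f_0$ is centred. So some finitely supported $v$ gives the same two strict inequalities.

By continuity, $(u^0,z^0)$ has a neighbourhood $\mathcal U\times J'$ in $\Omega\times J$, with $\mathcal U$ a closed box and $J'$ a closed interval, on which
$$I(u)\le I_*,\qquad\sigma_u^2(z)\le\sigma_*^2,\qquad I_*\sigma_*^2\le1+\varepsilon .$$
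We may also require that $\dot Q\ge1+\eta$, for some $\eta>0$, on an open interval $J''$ with $J'\subset J''\subset(0,M)$. Finitely many such neighbourhoods cover the compact space $\Omega\times J$, so it suffices to treat one.

Choose $i$ with $v_i\ne0$ and write $u=\bar u+\theta v$, where $\theta=u_i/v_i$. Then $|\theta|\le\theta_0:=1/|v_i|$. We extend $f_u$, $F_u$ and $Q_u$ affinely along these lines. Fubini's theorem, after a linear change of finitely many coordinates, gives for Borel sets $B\subset\mathcal U$
$$\Pi(B)\le C\sup_{\bar u}\operatorname{Leb}\{\theta:\ \bar u+\theta v\in B\}.\tag{4.8}$$

*Step 2: reduction to finitely many estimators of $\theta$.* For large $N$, we construct at most $CN^{1/(2\kappa)+\varepsilon}$ sequences of statistics $(\hat\theta_{n,j})_{n\le N}$, indexed by $j$. They depend on $N$ and measurably on $\bar u$, but not on $\theta$. We also construct intervals $A_{N,j}(u)$ of length at most $CN^{-1/(2\kappa)}$ with the following property.

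Let $u\in\mathcal U$, with $\mathbf H_2$ holding at $f_u$ if $\alpha>0$. Then every $z\in J'$ lies in some $A_{N,j}(u)$ for which
$$\Big(\sum_{n\le N}\mathbb E_u(\hat\theta_{n,j}-\theta)^2\Big)^{1/2}\le W_N(u,z)^{1/2}+C(u).\tag{4.9}$$

*The case $\alpha>0$.* Cut $J'$ into the least possible number of intervals $A_{N,j}$ of length at most $(M-b)N^{-1/(2\kappa)-\varepsilon}$, and pick $z_j\in A_{N,j}$. Put
$$\hat\theta_{n,j}=\frac{Q_n(z_j)-Q_{\bar u}(z_j)}{\dot Q(z_j)},$$
so that $|\hat\theta_{n,j}-\theta|\le|D_n(z_j)|$.

Apply Lemma 2 to the restriction of $\mu_n-f_u\,dx$ to $[0,M]$, with
$$B=n^\nu+\|f_u\|_\infty,\qquad r=(M-b)n^{-1/(2\kappa)},\qquad\delta=C(u)n^{-(1-\varepsilon\omega)/2}.$$
Here $Br^{\alpha+1}\le Cn^{-1/2}$, by the definition of $\kappa$. For $z\in A_{N,j}$ and $n\le N$ we have $|z-z_j|/r\le N^{-\varepsilon}$. Therefore
$$\sum_{n\le N}\|D_n(z)-D_n(z_j)\|_2^2\le C(u)N^{-2\varepsilon\omega}\sum_{n\le N}n^{-1+\varepsilon\omega}\le C(u).$$
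Minkowski's inequality gives (4.9).

*The case $\alpha=0$.* The estimated curve may now jump, so we read it along slightly tilted lines. Put $\tau=N^{-\nu-\varepsilon}$. Let $(y_j)$ be a minimal grid of step $\tau N^{-1/2}=N^{-1/(2\kappa)-\varepsilon}$ covering the $\tau\theta_0$-neighbourhood of $J'$. For $|t|\le\theta_0+1$, define
$$G_{n,j}(t)=F_{\bar u+tv}(y_j-\tau t)-\mu_n\big([0,y_j-\tau t]\big).$$

The functions $F_{\bar u+tv}$ have a Lipschitz constant $L$ independent of $\bar u$ and $t$. For large $N$, all the points $y_j-\tau t$ lie in $J''$. Hence $\mathbf H_1$ gives, for large $N$, all $n\le N$ and $t>t'$,
$$G_{n,j}(t)-G_{n,j}(t')\ge(1+\eta-\tau L-\tau N^\nu)(t-t')\ge t-t' .$$
Let $\hat\theta_{n,j}=\sup\{t:G_{n,j}(t)\le0\}$, with value $-\theta_0-1$ if the set is empty. The last display implies that $|\hat\theta_{n,j}-t|\le|G_{n,j}(t)|$ whenever $|t|\le\theta_0+1$.

The intervals $A_{N,j}(u)=\{z:|y_j-z-\tau\theta|\le\tau N^{-1/2}\}$ cover $J'$. For $z\in J'\cap A_{N,j}(u)$, take $t=(y_j-z)/\tau$. Then $|t-\theta|\le N^{-1/2}$ and
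$$G_{n,j}(t)=-D_n(z)+(t-\theta)\dot Q(z).$$
So $|\hat\theta_{n,j}-\theta|\le|D_n(z)|+CN^{-1/2}$, which gives (4.9).

*Step 3: counting.* We finish with a first-moment covering argument, of the kind used for exceptional times of Brownian motion [12]. Define the Borel sets
$$B_{N,j}=\Big\{u\in\mathcal U:\sum_{n\le N}\mathbb E_u(\hat\theta_{n,j}-\theta)^2\le(e+\varepsilon)\sigma_*^2\log N\Big\}.$$
On each line $\bar u+\theta v$, apply Lemma 1 with $\Theta=\{\theta:\bar u+\theta v\in\mathcal U\}$ and $q=g_{z^0}/\dot Q(z^0)$. Since $(1+\varepsilon)(e+\varepsilon)\le e+3\varepsilon$, (4.8) yields
$$\Pi(B_{N,j})\le CN^{-(1-e)/2+3\varepsilon/2}.$$

Let $Z_N(u)$ be the number of $j$ with $u\in B_{N,j}$. Its mean is at most $CN^{d/(2\kappa)+5\varepsilon/2}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $u$ satisfies
$$Z_N(u)\le N^{d/(2\kappa)+3\varepsilon}\quad\text{for all large }N\text{ of the form }2^k.\tag{4.10}$$

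Fix such a $u\in\mathcal U$ for which (4.9) holds, and let $z\in E(f_u,e)\cap J'$. Since $W_N$ is nondecreasing in $N$, we have $W_N(u,z)\le(e+\varepsilon/2)\sigma_*^2\log N$ for infinitely many $N=2^k$. By (4.9), for infinitely many such $N$, the point $z$ lies in one of the $Z_N(u)$ intervals $A_{N,j}(u)$ with $u\in B_{N,j}$.

If $d+6\kappa\varepsilon<0$, then (4.10) forces $Z_N(u)=0$ eventually, so there is no such $z$. Otherwise,
$$\sum_{N=2^k}Z_N(u)\,N^{-s/(2\kappa)}<\infty\qquad\text{for every }s>d+6\kappa\varepsilon,$$
so $E(f_u,e)\cap J'$ has dimension at most $d+6\kappa\varepsilon$.

Discard the null sets for all rational $e$ and $\varepsilon$, and let $\varepsilon\to0$. The conclusion extends to every $e\in[0,1)$ because $E(f,e)$ increases with $e$. ∎

#### Proof of Lemma 3

Let $\ell=\lfloor\alpha\rfloor$. If $\alpha=\ell$, take $w=c^{(\ell+1)}/\ell!$ and use Taylor's formula. Otherwise take
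$$w(x)=\frac1{\Gamma(\alpha+1)\Gamma(\ell+1-\alpha)}\int_0^\infty s^{\ell-\alpha}c^{(\ell+2)}(x-s)\,ds .$$
The Beta integral and Taylor's formula give
$$\int g_zw=\frac1{(\ell+1)!}\int(z-y)_+^{\ell+1}c^{(\ell+2)}(y)\,dy=c(z).$$
In the definition of $w$, the integral over $(0,r)$ is at most $CAr^{-\alpha-1}$ in absolute value. After one integration by parts, the integral over $(r,\infty)$ is bounded by $2r^{\ell-\alpha}\|c^{(\ell+1)}\|_\infty\le2Ar^{-\alpha-1}$. ∎

#### Proof of Theorem 2

Use the correction (4.3). All risks are bounded in $z$ for each $n$. Part 1 follows from (4.2), since $|c_n|\le2\lambda\delta$ and $\lambda^2=O(\log\log n)$.

*The risk at one sample size.* Fix $z\in J$ and $n\in\mathcal N_k$, and write $z=y+tL_k$ as in (4.3). Let $\xi=\widehat Q_n(y)-Q(y)$. Let $\Delta_k$ be a number of least modulus in $Q(y)-3tp_k+p_k\mathbb Z$. The $o(\cdot)$ terms below are uniform in $n\in\mathcal N_k$ as $k\to\infty$.

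Since $g_y\to g_z$ in $L^2(f\,dx)$, (4.2) gives
$$\|D_n(z)-\xi-c_n(z)\|_2=o(\delta),\qquad\|\xi\|_2^2=\delta^2\big(\sigma^2(z)+o(1)\big).\tag{4.11}$$
By Hoeffding's inequality, the event $\mathcal B=\{|\xi|>\lambda\delta/2\}$ has probability at most $2\exp(-\lambda^2/(2M^{2\alpha}))$. As $\mathbb E\xi^4\le C\delta^4$ and $|c_n|\le2\lambda\delta$, it follows that
$$\big\|(|\xi|+|c_n(z)|)\mathbf 1_{\mathcal B}\big\|_2=o(\delta).$$

For large $k$ there are three cases.

* Suppose that $4\lambda\delta<p_k$ and $\delta\ge\lambda|\Delta_k|$. Outside $\mathcal B$ we have $|\xi+\Delta_k|\le\lambda\delta$, so $c_n(z)=-\beta(t)(\xi+\Delta_k)$. Since $\Delta_k=o(\delta)$, we get $nR_n/V=(1-\beta(t))^2+o(1)$.
* Suppose that $3\lambda\delta\le|\Delta_k|$. Outside $\mathcal B$, the distance from $\xi+\Delta_k$ to $p_k\mathbb Z$ is at least $2\lambda\delta$, so $c_n(z)=0$. Hence $nR_n/V=1+o(1)$.
* For the remaining $n$, the number $\delta$ lies in $[p_k/(4\lambda),p_k]$ or in $[|\Delta_k|/(3\lambda),\lambda|\Delta_k|]$. Over these $n$, the sum of $1/n$ is $O(\log\lambda)$ and $nR_n/V=O(\lambda^2)$. They contribute $o(k)$ to $\sum_nR_n/V$.

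*The cumulative risk.* We have
$$H_k:=\sum_{n\in\mathcal N_k}\frac1n=4\kappa k\log2+O(1).$$
The three cases give $\sum_{n\in\mathcal N_k}R_n/V\le H_k+o(k)$. Since $H_k=o(\sum_{i<k}H_i)$, an incomplete last block does not affect the limits of $e_N$. This proves part 2.

Now let $s=\kappa(1-e)$, so that $0<s\le\min(1,\kappa)$. Suppose that $z$ satisfies, at every large level $k$,
$$\beta(t)=1,\qquad C^{-1}4^{-sk}\le|\Delta_k|/p_k\le C4^{-sk}.\tag{4.12}$$
The three cases then give
$$\sum_{n\in\mathcal N_k}\frac{R_n}V=\sum_{n\in\mathcal N_k,\ \delta<|\Delta_k|}\frac1n+o(k)=4(\kappa-s)k\log2+o(k)=eH_k+o(k).$$
Hence $e_N(f,z)\to e$.

*The set of good lines.* Put $\tau_k=8\cdot4^{-sk}$, and choose $k_0\ge3$ with $\tau_{k_0}\le1/12$. In each cell of level $k\ge k_0$ there is a position $t^*\in[1/3,2/3)$ with $Q(y)-3t^*p_k\in p_k\mathbb Z$. For $t\in[t^*+\tau_k,t^*+2\tau_k]$, we have $\beta(t)=1$ and $|\Delta_k|=3p_k(t-t^*)$, so (4.12) holds.

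The cell has $2\cdot4^k$ subcells of level $k+1$. At least $\lceil4^{(1-s)k}\rceil$ of them lie entirely in this range of $t$, and we keep exactly that many. Starting from one cell of level $k_0$, we obtain a nonempty compact set on which $e_N(f,z)\to e$.

Splitting mass equally among the kept subcells defines a probability measure on this set. It gives each level-$k$ cell mass at most $C2^{-(1-s)(k^2-k)}$. An interval of length $l\in(L_{k+1},L_k]$ meets at most three such cells, so its mass is at most $l^{1-s-o(1)}$. By the mass distribution principle [8, Chapter 4], the dimension is at least $1-s$. This proves part 3. ∎

#### Proof of Theorem 3

Use the correction (4.4). The uniform risk bound follows from (4.2) and $|c_n|\le\delta$.

Fix $m\ge100$ so large that $1/m<\min_{z\in J}\sigma^2(z)\exp(-\sigma^2(z)/2)$. Let $E_m$ be the set of $z\in J_m$ such that, at every level $k$,
$$\beta(t)=1\quad\text{and}\quad\cos\varphi\ge\tfrac12,\qquad\text{where }\varphi=Q(y)/p_{m,k}-6\pi t .$$
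In every cell, these conditions hold on an interval of values of $t$ of length $1/18$. That interval contains at least $\lfloor m/18\rfloor-1$ subcells. As in the previous proof,
$$\dim_HE_m\ge\frac{\log(\lfloor m/18\rfloor-1)}{\log m}.\tag{4.13}$$

Let $z\in E_m$ and $\sigma=\sigma(z)$. Define $\xi$ as before, so that (4.11) still holds. Put $\zeta=\xi/\delta$ and $x=\delta/p_{m,k}\in[1/\Lambda_m,1]$. Then
$$\frac{\xi+c_n(z)}\delta=\zeta-\frac{\eta_m}x\sin(x\zeta+\varphi).$$
The variable $\zeta$ converges in law to $N(0,\sigma^2)$ and has bounded fourth moment. Passing to subsequences along which $x$ and $\varphi\bmod2\pi$ converge, we find
$$\mathbb E\big[\zeta\sin(x\zeta+\varphi)\big]=x\sigma^2\exp(-x^2\sigma^2/2)\cos\varphi+o(1).$$
Expanding the square and using $\eta_m\Lambda_m^2=1/m$ gives
$$\limsup_n\,n\|D_n(z)\|_2^2\le\sigma^2-\eta_m\Big(\sigma^2\exp(-\sigma^2/2)-\frac1m\Big)<\sigma^2 .$$
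Thus $e^*(f,z)<1$ on $E_m$ for all large $m$. The right side of (4.13) tends to one, which completes the proof. ∎
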